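# Exact Affine Reductions of Multi-label CRFs to Graph Cuts: Battleship Gadgets or Exponential Size

Claude

*Autonomous unpublished manuscript*

## Abstract

*A multi-label energy is usually reduced to a graph cut by encoding each variable as a chain of boolean nodes (the battleship encoding) and replacing each clique by a gadget. We ask whether more energies become reducible when the labelling is encoded as a whole. We require only that the minimum cut equal the minimum energy, and that the capacities be affine in the non-negative weights of the energy, or merely differentiable at zero weight. For every fixed finite set of real-valued potentials, applied to all tuples of $n$ variables together with arbitrary unary terms, we prove a dichotomy. Either the battleship encoding with gadgets works under some ordering of the labels, or every such reduction needs $2^{\Omega(n)}$ nodes. No complexity assumption is used. The second case occurs for a submodular potential of order four. On an $n$-pixel image with this potential and pairwise smoothness terms, the smallest such reduction has $2^{\Theta(\sqrt n)}$ nodes, although a linear program of size $O(n)$ is exact.*

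## 1. Introduction

Exact inference by graph cuts follows a standard recipe. A variable with $l$ ordered labels becomes a chain of $l-1$ boolean variables [7, 17]. Each clique potential becomes a small network, or *gadget*, attached to the chains of its variables [11, 13]. The result belongs to $\mathcal F_s^2$, the class of submodular second order boolean functions, and one st-mincut minimizes it.

Ramalingam, Kohli, Alahari and Torr [13] posed the transformation problem more broadly than this recipe requires. In their formulation an encoding maps entire labellings to boolean vectors, and the two energies have to agree only at their minima. Their constructions then encode one variable at a time. They state that the chain, or *battleship*, encoding handles the largest class of energies, and defer the proof to a technical report.

Their formulation suggests a question that seems not to have been asked. *Can an encoding of the whole labelling do what the battleship cannot?* A node could record a parity, a label count or a hash of the image. The network would not have to split into gadgets, and no node would have to belong to a particular pixel. With exponentially many nodes this freedom handles every energy: take a path with one edge per labelling. The issue is whether a small network can gain anything from it.

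**Earlier impossibility results:** In [13] it is shown that, unless P = NP, no polynomial time transformation from order four to order two preserves both submodularity and its failure. This leaves open what can be done with energies already known to be submodular. Živný, Cohen and Jeavons [18] found a submodular function of four boolean variables that has no gadget. Iwamasa [8] allowed several nodes per variable, and showed that on boolean labels this adds only monotone functions. These two results are the closest to ours. Both assume that each variable has its own nodes.

Lower bounds for linear programs make no such assumption, and they apply to energies that contain maximum cut [4]. They cannot help with sums of submodular potentials, whose basic linear programming relaxation is already exact [10]. Fiorini and Pashkovich [5] proved exponential bounds for a different restricted model, formulations by uncapacitated flows, and proposed separating other modelling tools. We give such a separation for minimum cuts. Our strategy resembles that of Chan, Lee, Raghavendra and Steurer [3], who reduce arbitrary small linear programs to local ones by restricting to a few variables.

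Our results concern transformations that preserve the minimum value and are *regular*, meaning that their coefficients are differentiable in the weights at zero. The label set and a finite set of potentials are fixed, and all unary terms are allowed.

- If the potentials may be placed on any tuples of $n$ variables, then either they all have battleship gadgets under one label ordering, or $2^{\Omega(n)}$ boolean variables are needed (Theorem 3).
- For a submodular fourth order potential, the optimal number of boolean variables is $2^{\Theta(n)}$ on unrestricted cliques and $2^{\Theta(\sqrt n)}$ on an image grid with smoothness terms (Theorem 5).
- At least $n(l-1)$ boolean variables are always needed. The battleship is therefore exactly optimal for submodular pairwise energies (Theorem 1).

**Overview of the paper:** §2 fixes notation and §3 defines the problem. §4 recovers an encoding from an arbitrary regular transformation. §5 turns this encoding into gadgets and proves the dichotomy. §6 treats fourth order energies on images, and §7 discusses the limits of the results.

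## 2. Notation and Preliminaries

Let $\mathbb B=\{0,1\}$ and $\mathcal L=\{1,\dots,l\}$, with $l\ge2$. We write $[\,\cdot\,]$ for the indicator of a statement, and $\delta(y_i,a)=[y_i=a]$. For a tuple $C$ of variables, $y_C$ is the tuple of their labels. Coordinatewise minimum and maximum, or *meet* and *join*, are written $\wedge$ and $\vee$.

### 2.1. Graph Cuts and Lattices

The class $\mathcal F_s^2$ consists of the multilinear polynomials of degree at most two whose quadratic coefficients are non-positive. It is closed under non-negative combinations, fixing variables, identifying variables, and complementing all variables at once.

We call the coordinates of $x\in\mathbb B^N$ *nodes*, and add two constant nodes $x_s=1$ and $x_t=0$. A *lattice* is a non-empty set $X\subseteq\mathbb B^N$ closed under meet and join. A *homomorphism* is a map that preserves both operations. A *cut function on $X$* is the restriction to $X$ of a function in $\mathcal F_s^2$. We use three standard facts (see [1, 11] for background).

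**(F1)** Cut functions are submodular. The minimizers of a submodular function on a lattice form a lattice.

**(F2)** A lattice $X$ is the set of solutions of the inequalities $x_u\le x_v$ that hold on it. Hence the sum $\Pi_X$ of the corresponding terms $x_u(1-x_v)$ lies in $\mathcal F_s^2$, vanishes on $X$, and is at least 1 elsewhere.

**(F3)** Every cut function $Q$ on $X$ can be written on $X$ as
$$Q(x)=\min_XQ+\sum_{u\ne v}r_{uv}\,x_u(1-x_v),\qquad r_{uv}\ge0 .$$
To obtain this form, add a large multiple of $\Pi_X$ and take the residual capacities of a maximum flow.

### 2.2. Representable Potentials

Given a total order $\prec$ on a label set, the *battleship code* $b_\prec(a)$ of a label $a$ lists the bits $[a\succeq c]$, where $c$ ranges over all labels except the least. Every function of $a$ is affine in this code.

A potential $\theta:\mathcal L_1\times\dots\times\mathcal L_k\to\mathbb R$ is *representable under* $(\prec_1,\dots,\prec_k)$ if there is a gadget $H\in\mathcal F_s^2$ with
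$$\theta(\sigma)=\min_z H\big(b_{\prec_1}(\sigma_1),\dots,b_{\prec_k}(\sigma_k),z\big)\quad\text{for all }\sigma .$$
A set $\Gamma$ of such potentials is *representable* if one choice of $(\prec_1,\dots,\prec_k)$ works for all its members. Partial minimization preserves submodularity, so a representable potential is submodular under these orders.

## 3. Problem Statement

A *family* on $n$ variables is a finite list of features $\phi_p:\mathcal L^n\to\mathbb R$, $p\in P$, that includes all the unary features $\delta(y_i,a)$. Its energies are
$$E(y;w)=\sum_{p\in P}w_p\,\phi_p(y),\qquad w\ge0 .$$
A *transformation of size $N$* assigns to each $w\in[0,1]^P$ a function $E_b(\cdot\,;w)\in\mathcal F_s^2$ on $\mathbb B^N$ such that
$$\min_xE_b(x;w)=\min_yE(y;w).\tag{1}$$
This is condition (8) of [13]. We do not require an encoding or a decoding to be given.

The dependence on $w$ must be restricted, since otherwise a transformation could solve the problem and return a constant. We call a transformation *affine* if every coefficient of $E_b$ is affine in $w$. We call it *regular* if every coefficient, as a function on $[0,1]^P$, is differentiable at $w=0$. Gadget constructions are affine, because each gadget is scaled by its weight. Our lower bounds hold for regular transformations, and our upper bounds use affine ones.

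We address two questions.

1. Which potentials admit regular transformations of subexponential size?
2. How many boolean variables are necessary?

The argument has three steps.

1. Every regular transformation contains an encoding in which each label can be read from a random path of nodes (§4).
2. If the transformation is small, then on some clique almost all of these paths behave like battleship chains, possibly with different orderings (§5.1).
3. An exact mixture of such orderings can be replaced by one ordering per variable (§5.2).

## 4. The Encoding Inside a Transformation

A *cut model of size $N$* for a family consists of a lattice $X\subseteq\mathbb B^N$, cut functions $Q_p$ on $X$, and a point $x(y)\in X$ for each labelling $y$, such that:

**(C1)** $Q_p(x(y))=\phi_p(y)$ for all $p$ and $y$.

**(C2)** $\sum_pw_pQ_p(x)\ge\min_yE(y;w)$ for all $x\in X$ and $w\ge0$.

These properties survive if features are omitted or repeated, or if the same constant is added to $\phi_p$ and $Q_p$. We write $Q_{i,a}$ for the function belonging to $\delta(y_i,a)$.

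**Lemma 1.** *A regular transformation of size $N$ yields a cut model of size $N$.*

**Proof.** Expand
$$E_b(x;w)=Q_0(x)+\sum_pw_pQ_p(x)+o(|w|),$$
where $Q_0$ and the $Q_p$ have degree at most two. By (1), $\min Q_0=0$. Let $X$ be the lattice of minimizers of $Q_0$.

If a quadratic coefficient of $Q_0$ is zero, the same coefficient of $Q_p$ is non-positive, because $E_b$ stays in $\mathcal F_s^2$ when $w_p$ is increased from zero. So $Q_p+MQ_0\in\mathcal F_s^2$ for large $M$, and $Q_p$ is a cut function on $X$.

Apply (1) at $\tau w$, divide by $\tau$, and let $\tau\downarrow0$. This gives
$$\min_{x\in X}\sum_pw_pQ_p(x)=\min_yE(y;w)\qquad\text{for all }w\ge0,\tag{2}$$
which implies (C2).

Given $y$, choose strictly positive weights $w$ for which $y$ is the unique minimizer. Large weights on the other labels achieve this. Let $x(y)$ attain the left side of (2). The linear function
$$w'\mapsto\sum_pw'_p\big(Q_p(x(y))-\phi_p(y)\big)$$
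is non-negative near $w$ and vanishes at $w$. It is therefore identically zero, which is (C1). ∎

From now on we *normalize* cut models. We replace $X$ by the lattice generated by the points $x(y)$, and merge nodes, including $s$ and $t$, that agree on all of $X$. The size does not increase.

A *labelled path* $\pi$ is a sequence of nodes $s=u_0,u_1,\dots,u_r=t$ with $x_{u_0}\ge\dots\ge x_{u_r}$ on $X$, together with a label from $\mathcal L$ on each edge $(u_{j-1},u_j)$. Each $x\in X$ *cuts* exactly one edge, the one where its value drops from 1 to 0. Let $\mathrm{pos}_\pi(x)$ be the index of that edge and $h_\pi(x)$ its label. The map $\mathrm{pos}_\pi$ is a homomorphism from $X$ to the integers. Unlike a battleship chain, a labelled path may repeat a label many times.

**Lemma 2.** *In a normalized cut model, each variable $i$ has a probability distribution on labelled paths such that*
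$$Q_{i,a}(x)=\Pr_\pi\,[h_\pi(x)=a]\qquad\text{for all }x\in X,\ a\in\mathcal L .$$
*In particular, $h_\pi(x(y))=y_i$ for every path in its support.*

**Proof.** By (C1) and (C2), $\min_XQ_{i,a}=0$. Also $\sum_aQ_{i,a}\ge1$, with equality at every $x(y)$. These points generate $X$, so (F1) gives $\sum_aQ_{i,a}=1$ on $X$.

By (F3), write $Q_{i,a}=\sum r^a_{uv}x_u(1-x_v)$, omitting terms that vanish on $X$. Every term is submodular, and the sum of all terms over all $a$ is constant. Hence every term satisfies the submodular inequality with equality on $X$.

For a term that is present, some $x\in X$ has $(x_u,x_v)=(1,0)$. A point $x'\in X$ with $(x'_u,x'_v)=(0,1)$ would make the inequality for $x,x'$ strict. Thus $x_u\ge x_v$ on $X$, and
$$\sum_{a,u,v}r^a_{uv}(x_u-x_v)=x_s\quad\text{on }X.\tag{3}$$

The functions $x_u$, $u\ne t$, are linearly independent on $X$. Indeed, let $m^u$ be the meet of all points of $X$ with $x_u=1$. Then $m^u_v=1$ exactly when $x_v\ge x_u$ on $X$. Under a suitable ordering of the nodes, the matrix $(m^u_v)$ is therefore triangular with unit diagonal.

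Comparing coefficients in (3) now shows that $r$ is a unit flow from $s$ to $t$ on the labelled edges $(u,v,a)$. This graph is acyclic, since equal nodes were merged. Decompose the flow into paths and use their flow values as probabilities. The last assertion follows from $Q_{i,y_i}(x(y))=1$. ∎

**Theorem 1.** *Every regular transformation of a family on $n$ variables has size at least $n(l-1)$.*

**Proof.** By Lemma 2, all the $Q_{i,a}$ lie in the span of the at most $N+1$ functions $x_u$, $u\neq t$. Evaluated at $x(y)$, they become the functions $\delta(y_i,a)$, which span a space of dimension $n(l-1)+1$. ∎

For submodular pairwise features, the battleship construction of [17] attains this bound.

## 5. Encoding Functions on a Single Clique

Let $\Gamma$ be a finite set of potentials on $\mathcal S=\mathcal L_1\times\dots\times\mathcal L_k$, where $k\ge2$. We index nodes by the boolean functions they compute, a device also used in [14]. For $\sigma\in\mathcal S$, put
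$$\xi^\sigma=([\sigma\in U])_{U\subseteq\mathcal S},$$
and let $D$ be the lattice generated by these vectors. On $D$ we have $\xi_\emptyset=0$, $\xi_{\mathcal S}=1$, and $\xi_U\le\xi_V$ whenever $U\subseteq V$.

For an order $\prec$ on $\mathcal L_i$, the coordinates of $\xi\in D$ indexed by the sets $\{\sigma:\sigma_i\succeq c\}$, with $c$ not least, form the battleship code of a label. Call this label $h_{i,\prec}(\xi)$. Then $h_{i,\prec}$ is the unique homomorphism $D\to(\mathcal L_i,\prec)$ that sends each $\xi^\sigma$ to $\sigma_i$.

Suppose we are given cut functions $g_\theta$ on $D$ for $\theta\in\Gamma$, and a distribution $\mu_i$ on the orders of each $\mathcal L_i$. Define
$$A_{i,a}(\xi)=\Pr_{\prec\sim\mu_i}[h_{i,\prec}(\xi)=a],$$
$$F_{\alpha,\lambda}(\sigma)=\sum_\theta\alpha_\theta\,\theta(\sigma)+\sum_i\lambda_{i,\sigma_i},\qquad
G_{\alpha,\lambda}(\xi)=\sum_\theta\alpha_\theta\, g_\theta(\xi)+\sum_{i,a}\lambda_{i,a}A_{i,a}(\xi).$$
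We call $(g,\mu)$ a *local model with error $\varepsilon$* if:

**(L1)** $g_\theta(\xi^\sigma)=\theta(\sigma)$ for all $\theta$ and $\sigma$.

**(L2)** $G_{\alpha,\lambda}(\xi)\ge\min F_{\alpha,\lambda}-\varepsilon\max_{i,a}\lambda_{i,a}$ for all $\xi\in D$ and $\alpha,\lambda\ge0$.

The model is *exact* if $\varepsilon=0$.

### 5.1. From a Global Encoding to a Local One

A set $\mathcal C$ of $k$-tuples of distinct variables is *linear* if any two of its tuples share at most one variable. For a set $\Gamma$ of potentials on $\mathcal L^k$, let $\mathrm{CRF}(\Gamma,\mathcal C)$ be the family consisting of the unary features and the features $\theta(y_C)$, for $\theta\in\Gamma$ and $C\in\mathcal C$.

**Lemma 3.** *Let $\mathcal C$ be linear, with $m\geq1$ cliques on $n$ variables. If $\mathrm{CRF}(\Gamma,\mathcal C)$ has a cut model of size $N$, then $\Gamma$ has a local model with error*
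$$\varepsilon=\frac nm\,l^k\ln\!\big(l^k(N+2)^2\big).$$

The idea is to join the codes of many labellings that agree on one clique. On most paths, this pushes the cut to the last usable edge with the correct label, and that edge does not depend on the other labels of the clique.

**Proof.** Normalize the model and fix the path distributions of Lemma 2.

*Discarding rare edges.* For distinct nodes $u,v$, let
$$R_{uv}=\{y:\ x_u(y)=1,\ x_v(y)=0\}.$$
Put $\eta=l^{-k}(N+2)^{-2}$ and start with $Y=\mathcal L^n$. While some $R_{uv}\cap Y$ is non-empty and has fewer than $\eta l^n$ elements, delete those elements from $Y$. Pruning of this kind is familiar from communication complexity [15].

Each pair is used at most once, so fewer than $l^{n-k}$ labellings are deleted. Hence the final set $Y$ realizes every assignment to every $k$ variables. Call an edge $e=(u,v)$ *alive* if $R_e\cap Y\ne\emptyset$. In that case $|R_e\cap Y|\ge\eta l^n$.

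Let $\pi$ be a path of variable $i$. For $y\in Y$, the point $x(y)$ cuts an alive edge of $\pi$ with label $y_i$. So every label $a$ occurs on an alive edge. Let $e(\pi,a)$ be the last such edge, and let $\prec_\pi$ order the labels by the positions of these $l$ edges.

*Choosing a clique.* A clique $C$ containing $i$ is *good for $\pi$* if, for every label $a$, the set $R_{e(\pi,a)}\cap Y$ realizes every assignment to $C\setminus\{i\}$. Otherwise it is *bad*.

Suppose $d$ cliques containing $i$ fail this condition for the same label $a$. Their sets $C\setminus\{i\}$ are disjoint, and $R_{e(\pi,a)}\cap Y$ misses an assignment on each. Therefore
$$\eta\le(1-l^{1-k})^d,\qquad\text{so}\qquad d\le l^{k-1}\ln(1/\eta).$$
Each path thus has at most $l^k\ln(1/\eta)$ bad cliques. Average over the paths of each variable and sum over the variables. Some clique $C$ then satisfies
$$\sum_{i\in C}\ \Pr_{\pi\text{ of }i}[C\text{ is bad for }\pi]\le\varepsilon.\tag{4}$$
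Rename the variables so that $C=(1,\dots,k)$.

*Building the model.* For $\sigma\in\mathcal L^k$, put
$$x^\sigma=\bigvee\{x(y):\ y\in Y,\ y_C=\sigma\}.$$
For each node $u$, let $U(u)=\{\sigma:x^\sigma_u=1\}$, and define $\psi(\xi)_u=\xi_{U(u)}$. This map is a homomorphism with $\psi(\xi^\sigma)=x^\sigma$, so it maps $D$ into $X$.

Let $Q_{\theta,C}$ be the function belonging to $\theta(y_C)$. Set $g_\theta=Q_{\theta,C}\circ\psi$, which is a cut function on $D$. Let $\mu_i$ be the distribution of $\prec_\pi$ for a random path $\pi$ of variable $i$.

To check (L1), fix $\sigma$. Put weight 1 on $\theta(y_C)$, large weights on $\delta(y_i,a)$ for $i\in C$ and $a\ne\sigma_i$, and zero elsewhere. By (C1) and (C2), every $x(y)$ with $y_C=\sigma$ minimizes $\sum_pw_pQ_p$, with value $\theta(\sigma)$. It also minimizes each of those $Q_{i,a}$, with value 0. By (F1), both statements hold for $x^\sigma$. Hence $Q_{\theta,C}(x^\sigma)=\theta(\sigma)$.

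To check (L2), let $\pi$ be a path of $i\in C$ for which $C$ is good. Every $x(y)$ in the join defining $x^\sigma$ cuts $\pi$ at or before $e(\pi,\sigma_i)$. By goodness, one of them cuts that edge. So $x^\sigma$ cuts $e(\pi,\sigma_i)$.

It follows that $\mathrm{pos}_\pi(\psi(\xi))$ is the index of $e(\pi,h_{i,\prec_\pi}(\xi))$ for all $\xi\in D$: both are homomorphisms in $\xi$, and they agree on the generators. Thus $h_\pi\circ\psi=h_{i,\prec_\pi}$. By Lemma 2 and (4), for $\lambda\ge0$,
$$\Big|\sum_{i\in C,\,a}\lambda_{i,a}\big(Q_{i,a}(\psi(\xi))-A_{i,a}(\xi)\big)\Big|\le\varepsilon\max_{i,a}\lambda_{i,a}.$$
Now apply (C2) at $\psi(\xi)$, with weights $(\alpha,\lambda)$ on $C$ and zero elsewhere. This gives (L2). ∎

### 5.2. From Mixed Orderings to Fixed Orderings

A local model may still read a variable through several chains with different orderings. Roof duality does this with a boolean variable and its complement [9]. We show that exactness removes any advantage of doing so. The proof borrows the complementation symmetry of [9]. Its third step is related to the rigidity of Monge orderings [2, 16] and to the comparison of label pairs in [12].

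**Lemma 4.** *If $\Gamma$ has an exact local model, then $\Gamma$ is representable.*

**Proof.** Since $\sum_aA_{i,a}=1$, in an exact model (L2) holds for $\lambda$ of either sign. Let $\mathrm{Opt}(\alpha,\lambda)$ be the set of minimizers of $F_{\alpha,\lambda}$, and let $Z(\alpha,\lambda)$ be the set of minimizers of $G_{\alpha,\lambda}$. We write $\theta$ in place of $\alpha$ when $\alpha$ is the unit vector at $\theta$.

The two minimum values agree by (L1) and (L2). Each $A_{i,a}$ is affine in $\xi$, so $G_{\alpha,\lambda}$ is a cut function. We record two consequences.

**(a)** $Z(\alpha,\lambda)$ is a lattice containing $\xi^\sigma$ for all $\sigma\in\mathrm{Opt}(\alpha,\lambda)$.

**(b)** If $\xi\in Z(\alpha,\lambda)$, then some probability distribution on $\mathrm{Opt}(\alpha,\lambda)$ has marginals $A(\xi)$.

For (b), apply (L2) at $\lambda+\tau\lambda'$ with small $\tau>0$. This gives
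$$\lambda'\cdot A(\xi)\ge\min_{\sigma\in\mathrm{Opt}(\alpha,\lambda)}\sum_i\lambda'_{i,\sigma_i}\qquad\text{for every }\lambda'.$$
So no hyperplane separates $A(\xi)$ from the convex hull of the indicator vectors of the optimal labellings.

*Step 1: removing twins.* Call distinct $a,a'\in\mathcal L_i$ *twins* if, for every $\theta\in\Gamma$, changing $\sigma_i$ from $a$ to $a'$ changes $\theta$ by an amount independent of the other arguments.

Delete $a'$, and let $\mathcal S'$ be the smaller product. Pull the functions $g_\theta$ back along $\xi\mapsto(\xi_{U\cap\mathcal S'})_{U\subseteq\mathcal S}$, and restrict the orders. This gives an exact local model on $\mathcal S'$. Indeed, $A_{i,a'}$ vanishes on the image of this map, so (L2) follows by making $\lambda_{i,a'}$ large.

Gadgets on $\mathcal S'$ extend to $\mathcal S$: insert $a'$ just above $a$, ignore the new code bit, and add a unary term. By induction we may assume that there are no twins.

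*Step 2: symmetrizing.* Define $\xi^*_U=1-\xi_{\mathcal S\setminus U}$. This map fixes every $\xi^\sigma$ and exchanges meets with joins. Hence it preserves $D$, and $h_{i,\prec}(\xi^*)=h_{i,\succ}(\xi)$, where $\succ$ is the reverse order.

The cut functions $g_\theta(\xi^*)$, together with the reversed orders, therefore form another exact local model. Averaging the two models, we may assume that each $\mu_i$ is invariant under reversal.

*Step 3: only two orders occur.* Fix $\theta$, positions $i\ne j$, labels $b\ne b'$ at position $j$, and labels at all remaining positions. Suppressing the latter, put $d(a)=\theta(a,b')-\theta(a,b)$ for $a\in\mathcal L_i$. Choose a threshold $\tau$ that is not a value of $d$, and let
$$L^-=\{a:d(a)>\tau\},\qquad L^+=\{a:d(a)<\tau\}.$$
If both parts are non-empty, call this partition a *split*.

For non-empty $I\subseteq L^-$ and $J\subseteq L^+$, there is a $\lambda$ with
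$$\mathrm{Opt}(\theta,\lambda)=(I\times\{b\})\cup(J\times\{b'\}).$$
To obtain it, set $\lambda_{j,b}=0$, $\lambda_{j,b'}=-\tau$, and
$$\lambda_{i,a}=-\min\{\theta(a,b),\ \theta(a,b')-\tau\}\qquad\text{for }a\in I\cup J.$$
Give the fixed labels weight zero and all other labels a large weight.

Apply (a) and (b) to the join of the corresponding $\xi^\sigma$. In every optimal labelling, $\sigma_i\in J$ holds exactly when $\sigma_j=b'$. Hence
$$\Pr_{\prec\sim\mu_i}\big[\max\nolimits_\prec(I\cup J)\in J\big]=\Pr_{\prec\sim\mu_j}[b\prec b'].$$
The right side does not depend on $I$ or $J$. For $a\in L^-$ and $a'\in L^+$, the nested events
$$\{\text{all of }L^-\text{ precedes }a'\}\ \subseteq\ \{a\prec a'\}\ \subseteq\ \{a\text{ precedes some label of }L^+\}$$
thus have equal probability, so they coincide on the support of $\mu_i$. The first does not depend on $a$, and the third does not depend on $a'$. Every order in the support therefore puts one part of the split entirely before the other.

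Any two labels of $\mathcal L_i$ are separated by a split. Since they are not twins, for some $\theta$ the difference between them changes when one other argument changes, and we can choose $\tau$ between their two values of $d$.

Take an order $a_1\prec\dots\prec a_r$ in the support. A split that separates $a_q$ from $a_{q+1}$ must have the parts $\{a_1,\dots,a_q\}$ and $\{a_{q+1},\dots,a_r\}$. Any other order in the support orients all these splits according to how it compares $a_1$ with $a_r$. It is therefore the same order or its reverse. By Step 2, $\mu_i$ is the equal mixture of one order $\prec_i$ and its reverse $\succ_i$.

*Step 4: a common base labelling.* Call $(\alpha,\lambda)$ *full* if every label at every position occurs in some member of $\mathrm{Opt}(\alpha,\lambda)$. For every $\alpha\geq0$ and $\sigma$, there is a full $(\alpha,\lambda)$ for which $\sigma$ is optimal. First make $\sigma$ optimal. Then, while some label is unused, lower its weight until it is first used. This keeps all earlier minimizers.

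Let $\top$ be the greatest element of $D$. Fix $\alpha$. For full $(\alpha,\lambda)$, let $\xi_\lambda$ be the join of the $\xi^\sigma$ with $\sigma\in\mathrm{Opt}(\alpha,\lambda)$. Then $\xi_\lambda\in Z(\alpha,\lambda)$ by (a), and $A(\xi_\lambda)=A(\top)$ by fullness.

Each $\xi_\lambda$ therefore minimizes $\sum_\theta\alpha_\theta g_\theta$ among the points with $A(\xi)=A(\top)$. Consequently $\xi_{\lambda'}\in Z(\alpha,\lambda)$ whenever both $(\alpha,\lambda)$ and $(\alpha,\lambda')$ are full. The join of all the $\xi_{\lambda'}$ is $\top$, so
$$\top\in Z(\alpha,\lambda)\quad\text{for every full }(\alpha,\lambda).\tag{5}$$

Take $\alpha=(1,\dots,1)$ and a full $(\alpha,\lambda)$. By (b), there is a distribution $\nu$ on $\mathrm{Opt}(\alpha,\lambda)$ with marginals $A(\top)$. Cancelling the unary terms in $\mathbb E_\nu F_{\alpha,\lambda}=G_{\alpha,\lambda}(\top)$ gives
$$\sum_\theta\big(\mathbb E_\nu\theta-g_\theta(\top)\big)=0 .$$
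On the other hand, for every full $(\theta,\lambda')$, (5) gives
$$\mathbb E_\nu\theta-g_\theta(\top)=\mathbb E_\nu F_{\theta,\lambda'}-\min F_{\theta,\lambda'}\ge0 .$$
All these differences must vanish. Choose $\sigma^\circ$ in the support of $\nu$. It is optimal for every full $(\theta,\lambda')$.

The marginals $A(\top)$ are supported on the two ends of each $\prec_i$. After reversing orders where necessary, $\sigma^\circ_i$ is the least label of $\prec_i$ for every $i$.

*Step 5: the gadgets.* For $\sigma\in\mathcal S$, let
$$D_\sigma=\{\xi\in D:\ h_{i,\prec_i}(\xi)=\sigma_i\text{ and }h_{i,\succ_i}(\xi)=\sigma_i^\circ\text{ for all }i\}.$$
This set contains $\xi^\sigma\vee\xi^{\sigma^\circ}$. On it, $A$ is the average of the indicator vectors of $\sigma$ and $\sigma^\circ$.

Given $\theta$, Step 4 provides a $\lambda$ for which both $\sigma$ and $\sigma^\circ$ are optimal. By (L2), $g_\theta\ge\frac12(\theta(\sigma)+\theta(\sigma^\circ))$ on $D_\sigma$. By (a), equality holds at $\xi^\sigma\vee\xi^{\sigma^\circ}$. Therefore
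$$\theta(\sigma)=2\min_{\xi\in D_\sigma}g_\theta(\xi)-\theta(\sigma^\circ).$$

Membership in $D_\sigma$ says that $\xi\in D$, that certain coordinates equal the bits of $b_{\prec_i}(\sigma_i)$, and that certain coordinates equal 1. Large penalties in $\mathcal F_s^2$ enforce all three conditions. This gives a gadget for $\theta$ with auxiliary variables $\xi$, under orders that do not depend on $\theta$. ∎

### 5.3. Characterizing the Transformable Classes

**Theorem 2.** *Let $\Gamma$ be a finite set of potentials on $\mathcal L^k$ that is not representable. There is a constant $c=c(\Gamma)>0$ with the following property. For every linear set $\mathcal C$ of $m$ cliques on $n$ variables, the size $N$ of any cut model of $\mathrm{CRF}(\Gamma,\mathcal C)$, and hence of any regular transformation, satisfies*
$$N+2\ \ge\ l^{-k/2}\,e^{c\,m/n}.$$

**Proof.** Shift each potential to have minimum zero. In any local model, $\min_Dg_\theta=0$ by (L1) and by (L2) with $\lambda=0$. So (F3) gives
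$$g_\theta(\xi)=\sum_{U,V}r^\theta_{UV}\,\xi_U(1-\xi_V),\qquad r^\theta_{UV}\ge0.$$
Terms with $U\subseteq V$ vanish on $D$ and can be dropped. For any other term, evaluating at $\xi^\sigma$ with $\sigma\in U\setminus V$ gives $r^\theta_{UV}\le\max\theta$.

The data $(r,\mu)$ of a local model thus lie in a compact set that depends only on $\Gamma$. If there were local models with arbitrarily small error, a limit point would be an exact local model, contrary to Lemma 4. So every local model has error at least some $\varepsilon_0(\Gamma)>0$. Lemma 3 now gives the bound with $c=\varepsilon_0/(2l^k)$. ∎

**Series and parallel networks:** Our exponential upper bounds use a simple construction. Shift all features to be non-negative, and compensate in the constant term of $E_b$. The minimum cut of networks joined in series is the least of their minimum cuts. For networks joined in parallel it is the sum. In particular, a path with one edge of capacity $E(y;w)$ for each $y$ is an affine transformation of size $l^n-1$.

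**Theorem 3.** *Let $\Gamma$ be a finite set of real-valued potentials of order at most $k$ on the label set $\mathcal L$. Let $\Gamma_n$ be the family on $n$ variables consisting of all unary features and of every $\theta\in\Gamma$ on every tuple of distinct variables.*

1. *If one order of $\mathcal L$, used at every position, makes every $\theta\in\Gamma$ representable, then $\Gamma_n$ has an affine transformation of size $O(n^k)$.*
2. *Otherwise, the smallest regular transformation of $\Gamma_n$ has size $2^{\Theta(n)}$.*

**Proof.** In the first case, give each variable a battleship chain, enforced by a large constant penalty. Give each feature its own gadget, scaled by its weight.

In the second case, $k\ge2$. Put $K=(k-1)\,l!+1$. Let $\Gamma'$ consist of the potentials on $\mathcal L^K$ obtained by applying a member of $\Gamma$ to any tuple of distinct positions. If $\Gamma'$ were representable, $k$ of its $K$ orders would coincide. Fixing the unused positions would then give gadgets for all of $\Gamma$ under that one order. So $\Gamma'$ is not representable.

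Take a maximal collection of $K$-subsets of the variables that pairwise share at most one element, and order each subset arbitrarily. Call the result $\mathcal C$ and let $m=|\mathcal C|$. Every $K$-subset shares a pair with some member, so
$$m\binom K2\binom{n-2}{K-2}\ge\binom nK ,$$
and $m=\Omega(n^2)$.

Every feature of $\mathrm{CRF}(\Gamma',\mathcal C)$ is a feature of $\Gamma_n$. Lemma 1 and Theorem 2 give $N=2^{\Omega(n)}$. The path construction gives the upper bound. ∎

**Integer weights:** Lemma 1 uses arbitrarily small weights. For affine transformations, weights of $O(\log n)$ bits already force the bound.

**Theorem 4.** *Let $\Gamma$ in Theorem 2 be integer-valued. There is an integer $M_0=M_0(\Gamma)$ such that the same bound holds for every affine $E_b$ that lies in $\mathcal F_s^2$ and satisfies (1) for all $w\in\{0,1,\dots,M_0n\}^P$.*

**Proof.** Write $E_b=Q_0+\sum_pw_pQ_p$, and let $X$ be the lattice on which $Q_0$ takes its minimum value 0. On $X$, the function $Q_p$ equals $E_b(\cdot\,;e_p)$, where $e_p$ is a unit vector. So it is a cut function.

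Given $y$, put weight $M_0n-1$ on each unary feature that vanishes at $y$, and weight 1 on every other feature. Each variable lies in fewer than $n$ cliques. So for large $M_0$, the labelling $y$ is optimal at $w$ and at every $w\pm e_p$. Let $x(y)$ minimize $E_b(\cdot\,;w)$. The affine function $E_b(x(y);\cdot)-E(y;\cdot)$ vanishes at $w$ and is non-negative at every $w\pm e_p$, so it is identically zero. Hence $x(y)\in X$ and (C1) holds.

The proof of Theorem 2 needs paths only for variables that lie in a clique. It therefore uses (C2) only for weights supported on one clique and its variables. Among these weights, those for which a given $\sigma$ is optimal form a rational polyhedral cone that depends only on $\Gamma$ and $\sigma$. Enlarge $M_0$ so that all these cones have integer generators with entries at most $M_0$. On each cone, (C2) is linear in $w$, and it holds at the generators by (1). So it holds for all the weights needed. ∎

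## 6. Application: Fourth Order CRFs on Images

We use the following theorem of Živný, Cohen and Jeavons [18]: *there is a submodular function $\theta_0:\mathbb B^4\to\mathbb R$ that cannot be written as $\min_zH(\sigma,z)$ with $H\in\mathcal F_s^2$.* Extend it to $l$ labels by
$$\theta(\sigma)=\theta_0\big([\sigma_1\ge2],\dots,[\sigma_4\ge2]\big).$$
Thresholding preserves minima and maxima, so $\theta$ is submodular.

**Lemma 5.** *The potential $\theta$ is not representable under any orders.*

**Proof.** Suppose it is. Restricting to labels 1 and 2 gives a gadget for $\theta_0$ with the variables in some set $J$ complemented. Then $\theta_0$ is submodular both before and after this complementation. All mixed second differences between $J$ and its complement therefore vanish, and
$$\theta_0(\sigma)=f(\sigma_J)+f'(\sigma_{J^c}).$$
Fixing variables gives a gadget for $f'$, and a gadget for $f$ in the complemented variables. Complement every variable of the latter gadget, including the auxiliary ones. Adding the two gadgets then gives one for $\theta_0$, contrary to [18]. ∎

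Consider a $2r\times2r$ image with $n=4r^2$ pixels, divided into disjoint $2\times2$ blocks. The *image family* has the following features:

- all unary features;
- the smoothness term $|y_i-y_j|$ for each pair of pixels whose row and column indices both differ by at most two;
- the potential $\theta$ on each block, with its four pixels listed in a fixed order.

All its energies are submodular. The basic linear programming relaxation is therefore exact [10]. This program has size $O(n)$, its constraints do not depend on $w$, and its objective is linear in $w$.

**Theorem 5.** *Fix $l\ge2$. With $\theta$ on all tuples of four distinct variables and all unary features, the smallest regular transformation has size $2^{\Theta(n)}$. For the image family, it has size $2^{\Theta(\sqrt n)}$. In both cases the upper bound is attained by an affine transformation.*

**Proof.** The first claim follows from Lemma 5 and Theorem 3.

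*Lower bound for images.* Index the blocks by $(i,j)\in\{1,\dots,r\}^2$. Group the pixels into *wires* as follows:

- the first pixels of blocks with equal $i$;
- the second pixels of blocks with equal $j$;
- the third pixels of blocks with equal $i+j$;
- the fourth pixels of blocks with equal $i-j$.

There are $6r-2$ wires, and consecutive pixels of a wire are linked by a smoothness term. Each block meets four wires, and two blocks share at most one wire. The blocks thus define a linear set $\mathcal C$ of $r^2$ cliques on the wires.

By Lemma 1, a regular transformation gives a cut model. Let $X'$ be the subset of $X$ on which $Q_p=0$ for every link $p$ within a wire. These $Q_p$ are non-negative, and $X'$ contains $x(y)$ whenever $y$ is constant on each wire. So $X'$ is a lattice by (F1).

Keep the block features and the unary features of one pixel per wire. On $X'$, they form a cut model of $\mathrm{CRF}(\{\theta\},\mathcal C)$. Property (C1) is inherited. For (C2), put large weights on the links. This leaves the left side unchanged on $X'$, and forces the minimizing labelling on the right to be constant on each wire. Theorem 2 now gives
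$$N+2\ge l^{-2}e^{cr/6}.$$

*Upper bound for images.* We use nested dissection [6]. In a rectangle with sides at most $d$, remove two adjacent middle rows and two adjacent middle columns. At most $4d$ pixels are removed. What remains is at most four rectangles with sides at most $d/2$, and no feature meets two of them.

For each labelling of the removed pixels, build the networks of these rectangles recursively. Join them in parallel, together with one edge carrying the weighted features that have just become fully determined. Then join the networks for the different labellings in series. The number of edges satisfies
$$T(d)\le l^{4d}\big(1+4T(\lfloor d/2\rfloor)\big),$$
so $T(2r)=2^{O(r)}$. ∎

## 7. Discussion

**Submodular functions:** For the families of Theorem 3, testing for battleship gadgets under each label ordering is a complete test. If it fails, no regular transformation of subexponential size exists, whatever its encoding. Theorem 5 also shows that linear programs can be exponentially more compact than graph cuts on submodular energies. The constant in Theorem 2 comes from compactness, and we have not computed it.

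**Restricted unary terms:** The assumption that all unary terms are available matters. Encode four labels by two bits, and use the Hamming distance between codes as a pairwise potential. A metric that is submodular under a label ordering must be additive along that ordering, so this potential fails the test of Theorem 3. Yet if every unary term depends on a single bit, the log encoding of [13] gives a transformation with $2n$ nodes. Characterizing families with restricted unary terms remains open.

**Other uses of graph cuts:** Our bounds concern one network that returns the exact minimum value and depends regularly on the weights. They do not cover algorithms that compute a sequence of cuts adaptively, or networks that preserve minimizers while changing the minimum value. They also do not cover approximation. Lemma 3 joins many optimal cuts, and errors in nearly optimal cuts could accumulate under this operation. It would be interesting to know whether a small global encoding can approximate a submodular energy better than every local one.
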